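\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\relu}{\textsc{ReLU}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\fold}{\mathtt{fold}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tZ}{\widetilde Z}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{Exact Minimum Width for Uniform Approximation\\ with More Outputs than Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks approximate every continuous map $[0,1]^n\to\R^m$ uniformly once their width reaches a threshold. For $n<m\le 2n$, the known bounds on this threshold differ by as much as a factor of two. We determine it for all $n+3\le m\le 2n$. For $\relu$ and the other standard monotone activations, it equals a number $W(n,m)$ defined by the Borsuk--Ulam indices of $(2n-m)$-dimensional manifolds. For GELU, SiLU and the other standard smooth non-monotone activations, it equals $W(n,m)-1$, and no continuous activation does better. We express $W$ through stable homotopy groups and give an algorithm that computes it. The answer depends on the arithmetic of the dimensions: for example, $W(n,m)=2n+1$ exactly when the sphere $S^n$ carries $2n-m$ linearly independent vector fields.
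\end{abstract}

\section{Introduction}\label{sec:intro}
A basic question about a network architecture is whether it can approximate every function. With one hidden layer of unrestricted size, the answer is yes for every continuous nonpolynomial activation \citep{leshno}. With unrestricted depth and a fixed number of neurons per layer, the answer depends on that number. The least number that works is called the \emph{minimum width} \citep{lu,hanin}.

When the error is measured in $L^p$, the minimum width is well understood. \citet{park} proved that it is $\max\{n+1,m\}$ for $\relu$ networks with $n$ inputs and $m$ outputs, on the whole of $\R^n$. They also found that this formula fails for the uniform norm: planar curves need width $3$. Their example showed that extra outputs create topological obstructions, and it raised the problem of finding the width that these obstructions force.

\subsection{What has been proved?}
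Table~\ref{tbl} lists the known bounds on the minimum width $\wmin$ for uniform approximation, together with our results.

\begin{table}[ht]
\centering\small
\caption{Minimum width for $C([0,1]^n,\R^m)$. All activations are continuous. The number $W$ and the terms ``regular'' and ``curved'' are defined in Section~\ref{sec:setup}.}\label{tbl}
\vspace{6pt}
\begin{tabular}{|l|c c|c|}
\hline
\textbf{Reference} & \textbf{Dimensions} & \textbf{Activation} & \textbf{Bounds}\\
\hline\hline
\citet{hanin} & all & $\relu$ & $n+1\le\wmin\le n+m$\\
\citet{park} & $n=1$, $m=2$ & $\relu$ & $\wmin=3$\\
\citet{cai} & all & any & $\wmin\ge\max\{n,m\}$\\
\citet{kim} & $n<m\le2n$ & monotone & $\wmin\ge m+1$\\
\citet{hwang} & all & leaky $\relu$ & $\wmin\le\max\{2n+1,m\}$\\
\citet{chu} & $n\in\{2,3,4,7,8\}$ & monotone & $\wmin\ge n+\min\{n,m\}$\\
\hline\hline
Theorem~\ref{thm:mono} & $n+3\le m\le 2n$ & regular, monotone & $\wmin=W(n,m)$\\
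Theorem~\ref{thm:nonmono} & $n+3\le m\le 2n$ & curved, non-monotone & $\wmin=W(n,m)-1$\\
Theorem~\ref{thm:nonmono} & $n+3\le m\le 2n$ & any & $\wmin\ge W(n,m)-1$\\
\hline
\end{tabular}
\end{table}

\paragraph{Upper bounds.}
Width $n+m$ suffices for $\relu$ \citep{hanin}, and width $n+m+1$ suffices for a broad class of activations \citep{kidger}. \citet{hwang} showed that leaky $\relu$ networks of width $N$ are universal exactly when every target is a limit of projections of embeddings into $\R^N$. Whitney's embedding theorem then gives the bound $\max\{2n+1,m\}$, which is optimal for $m>2n$. The same argument needs one more neuron for $\relu$ and two more for general activations.

\paragraph{Lower bounds.}
With a monotone activation, the hidden layers are nearly injective \citep{johnson}. Lower bounds therefore come from targets whose self-intersections are hard to remove. \citet{kim} used a single crossing, \citet{hwang} used the double cover of the circle, and \citet{chu} used immersions of projective spaces in codimension one.

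\paragraph{What was missing.}
Each of these lower bounds comes from one particular target, and there was no way to tell whether a worse target exists. Hwang's criterion quantifies over all continuous maps, so it does not give a finite procedure for finding $\wmin$. For $n<m\le2n$, the general bounds remained $m+1$ and about $2n+1$. The topological lower bounds above also do not apply to non-monotone activations such as GELU.

\subsection{Summary of results}
\begin{itemize}
\item Theorem~\ref{thm:mono} gives the exact minimum width $W(n,m)$ for $\relu$ and other monotone activations, for all $n+3\le m\le2n$. The main step is to show that every manifold with the appropriate tangent bundle occurs as a stable family of self-intersections of some target.
\item Theorem~\ref{thm:nonmono} shows that GELU, SiLU and similar activations save exactly one neuron, and that no continuous activation saves two.
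\item Theorem~\ref{thm:compute} identifies $W$ as an invariant of stable homotopy theory and shows that it is computable.
\item Theorem~\ref{thm:values} evaluates $W$ in infinite families. In particular, it lists all pairs for which $W$ reaches Whitney's bound $2n+1$.
\end{itemize}

The closest work in topology is that of \citet{am}. They characterize the approximability of a single generic map by embeddings through the index that we use below. Building on work of Koschorke, they also realize prescribed double point manifolds when $2m\ge3(n+1)$, where generic maps have no triple points. Our realization holds for every $m>n$.

\subsection{Organization}
Section~\ref{sec:setup} defines $W$, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:upper} describes the folding scheme behind the upper bounds. Section~\ref{sec:lower} constructs the targets behind the lower bounds, and Section~\ref{sec:concl} concludes. The appendices prove the lemmas and Theorems~\ref{thm:compute} and~\ref{thm:values}.

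\section{Problem setup and notation}\label{sec:setup}
For a continuous $\rho:\R\to\R$, a \emph{$\rho$ network} is a map $t_L\circ\rho\circ t_{L-1}\circ\cdots\circ\rho\circ t_1$, where the $t_\ell$ are affine and $\rho$ acts on each coordinate. Its \emph{width} is the largest dimension of a hidden layer. We write $\wmin$ for the least $w$ such that $\rho$ networks of width at most $w$ are dense in $C([0,1]^n,\R^m)$ under the uniform norm. The projection onto the first $m$ coordinates is $\pr_m$.

We call $\rho$ \emph{regular} if it is continuous and not affine, and $\R$ is a union of finitely many closed intervals on each of which $\rho$ agrees with a function that is analytic near that interval. A regular $\rho$ is \emph{curved} if it is not piecewise linear. Thus $\relu$, leaky $\relu$, ELU, softplus, sigmoid and $\tanh$ are regular and monotone. GELU, SiLU, Mish and $\sin$ are curved and non-monotone.

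For a double cover $\tZ\to Z$, we write $\bar z$ for the other point in the fiber of $z\in\tZ$. We write $\lambda$ for the associated real line bundle on $Z$, and $c\lambda$ for the sum of $c$ copies of it.

\begin{definition}
A \emph{$(d,c)$-manifold} is a nonempty compact smooth $d$-manifold $Z$, possibly with boundary, with a double cover for which $TZ\oplus c\lambda$ is stably trivial. Its \emph{index} $\ind Z$ is the least $k$ such that, for some $r\ge0$, there is a continuous map
\begin{equation}\label{eq:index}
\phi:\tZ\times\R^r\to\R^{r+k}\setminus\{0\},\qquad
\phi(\bar z,-v)=-\phi(z,v),\qquad \phi(z,v)=(v,0)\ \text{ for }|v|\ge1.
\end{equation}
Let $\gamma(d,c)$ be the largest index of a $(d,c)$-manifold. For $n<m\le2n$, put
\[
W(n,m):=m+\gamma(2n-m,\;m-n).
\]
\end{definition}

Throughout, $d=2n-m$ and $c=m-n$, so that $d+c=n$. For $r=0$, \eqref{eq:index} asks for an odd map $\tZ\to S^{k-1}$, as in the Borsuk--Ulam theorem. Allowing $r>0$ gives the stable form of this invariant \citep{cf}. We always have $1\le\ind Z\le d+1$. The maximum $\gamma(d,c)$ is attained on a closed manifold, because $\partial(Z\times[0,1])$ is a $(d,c)$-manifold that contains $Z$.

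\begin{fact}\label{fact:euler}
For $k\ge1$, we have $\ind Z\le k$ if and only if the stable cohomotopy Euler class $e(k\lambda)$ is zero. In that case \eqref{eq:index} has a solution for every $r>d$.
\end{fact}

Indeed, \eqref{eq:index} asks to extend the nowhere-zero section $(v,0)$ of $(r+k)\lambda$ from the sphere bundle of $r\lambda$ to its disc bundle. The relative Euler class of this section corresponds to $e(k\lambda)$ under the Thom isomorphism. It is the complete obstruction when $d+r\le2(r+k)-3$ \citep[Part~II, \S4]{cj}. In particular, $w_1(\lambda)^k\ne0$ implies $\ind Z>k$.

\section{Minimum width for uniform approximation}\label{sec:main}

\paragraph{Monotone activations.}
Our first theorem includes $\relu$.
\begin{theorem}\label{thm:mono}
Let $n+3\le m\le2n$, and let $\rho$ be regular and monotone. Then $\rho$ networks of width $w$ are dense in $C([0,1]^n,\R^m)$ if and only if $w\ge W(n,m)$.
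\end{theorem}

\paragraph{Non-monotone activations.}
A non-monotone activation can merge points in every layer, so one might expect it to remove the obstruction altogether. It gains only one neuron.
\begin{theorem}\label{thm:nonmono}
Let $n+3\le m\le2n$. Every continuous activation has $\wmin\ge W(n,m)-1$. Equality holds for every curved non-monotone activation.
\end{theorem}

We prove both lower bounds for all $n<m\le2n$. The upper bounds use the hypothesis $m\ge n+3$ only through its consequence
\begin{equation}\label{eq:range}
2W(n,m)\ge3n+4 .
\end{equation}
So both theorems also hold for $m\in\{n+1,n+2\}$ whenever \eqref{eq:range} does. This includes every $n$ for which $\lceil n/2\rceil+1$ has at least three ones in binary, a set of density one (Appendix~\ref{app:values}). In the remaining cases our upper and lower bounds differ by one.

\paragraph{Computing the minimum width.}
The definition of $W$ involves infinitely many manifolds. The next theorem replaces them by a finite computation. Let $S^{j\sigma}$ be the one-point compactification of $\R^j$ with the involution $v\mapsto-v$. For a pointed CW complex $X$ with an involution fixing the base point, put
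\[
T_jX:=(X\wedge S^{j\sigma}\wedge S^\infty_+)/(\Z/2),
\]
where $S^\infty$ has the antipodal involution. We write $\pi^s_*$ for stable homotopy groups.
\begin{theorem}\label{thm:compute}
Let $n<m\le2n$. Then $W(n,m)-n$ is the least $j\ge m-n$ such that the inclusion induces the zero map $\pi^s_nT_{m-n}X\to\pi^s_nT_jX$ for every $X$. There is an algorithm that computes $W(n,m)$ from $n$ and $m$.
\end{theorem}
The algorithm is an exhaustive search and is far from practical.

\paragraph{Explicit values.}
Let $v(n)$ be the largest number of linearly independent vector fields on $S^n$. If $n+1$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, then $v(n)=8a+2^b-1$ \citep{adams}.
\begin{theorem}\label{thm:values}
Let $n<m\le2n$ and $d=2n-m$.
\begin{enumerate}
\item[(a)] $n+\lfloor m/2\rfloor+1\le W(n,m)\le2n+1$.
\item[(b)] $W(n,m)=2n+1$ if and only if $d\le v(n)$.
\item[(c)] $W(n,m)=2n$ if $v(n)<d\le\max\{2,\,v(n-1)+1\}$.
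\item[(d)] For fixed $d$, the difference $W(n,m)-2n$ depends only on $n$ modulo $2^d$.
\end{enumerate}
\end{theorem}
Part (a) gives \eqref{eq:range} for $m\ge n+3$. Here are some of the resulting values of $\wmin$; all of them satisfy \eqref{eq:range}.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$n$ & $3$ & $4$ & $7$ & $8$ & $n\ge2$\\
$m$ & $4,5,6$ & $5,6,7$ & $8,\dots,14$ & $9,\dots,15$ & $2n$\\
\hline
$\relu$, $\tanh$ & $7$ & $8$ & $15$ & $16$ & $2n+1$\\
GELU, SiLU & $6$ & $7$ & $14$ & $15$ & $2n$\\
\hline
\end{tabular}
\end{center}
By part (b), any closed formula for the minimum width must contain the solution of the vector field problem.

\section{Tight upper bound on minimum width}\label{sec:upper}

\subsection{Folding scheme}
We approximate the target by a diffeomorphism, one fold, a second diffeomorphism and a projection. The fold is the map
\[
\fold(y_1,y_2,\dots,y_w):=(y_1^2,y_2,\dots,y_w).
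\]
After rescaling and extending the target, we may take its domain to be the closed unit ball $B\subset\R^n$.

\paragraph{Embedding.}
For a generic $f$, the unordered pairs $x\ne x'$ with $f(x)=f(x')$ lie in a $(d,c)$-manifold. Its index is at most $\gamma(d,c)$, and that many extra coordinates suffice to separate the pairs.
\begin{lemma}\label{lem:embed}
Let $n<m\le2n$, $N\ge W(n,m)$ and $2N\ge3n+4$. Every continuous $f:B\to\R^m$ is a uniform limit of maps $\pr_m\circ G$, where $G:B\to\R^N$ is a smooth embedding.
\end{lemma}

\paragraph{Folding.}
Now delete the last coordinate of $G$. Double points reappear, but each has an upper and a lower preimage. We move all upper preimages into one half of $B$ and all lower preimages into the other. Each half is then embedded, and a single fold lays one half over the other.
\begin{lemma}\label{lem:fold}
Let $2w\ge3n+2$, and let $G:B\to\R^{w+1}$ be a smooth embedding. Then $\pr_w\circ G$ is a uniform limit of maps $x\mapsto\Phi_2\circ\fold\circ\Phi_1(x,0)$, where $\Phi_1$ and $\Phi_2$ are diffeomorphisms of $\R^w$.
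\end{lemma}

\subsection{Upper bounds in Theorems~\ref{thm:mono} and~\ref{thm:nonmono}}
Networks implement each part of the scheme.
\begin{lemma}\label{lem:net}
Let $w\ge2$, and let $\rho$ be regular. Then $\fold$ and every diffeomorphism of $\R^w$ are locally uniform limits of $\rho$ networks of width $w+1$. If $\rho$ is curved and non-monotone, width $w$ suffices.
\end{lemma}
Lemmas~\ref{lem:embed}--\ref{lem:net} are proved in Appendix~\ref{app:upper}. Put $N=\max\{W(n,m),\lceil3n/2\rceil+2\}$ and $w=N-1$, so that $w\ge m$. By Lemmas~\ref{lem:embed} and~\ref{lem:fold}, every target is a uniform limit of maps
\[
x\mapsto\pr_m\circ\Phi_2\circ\fold\circ\Phi_1(x,0).
\]
By Lemma~\ref{lem:net}, width $N$ suffices for every regular activation, and width $N-1$ suffices for every curved non-monotone one. Under \eqref{eq:range} we have $N=W(n,m)$, which proves both upper bounds. In all cases $N\le W(n,m)+1$, by Theorem~\ref{thm:values}(a).

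\section{Tight lower bound on minimum width}\label{sec:lower}

\subsection{Networks are nearly projections of injective maps}
The monotone case of the next lemma is known \citep{johnson,hwang,chu}. In the general case we use an invertible map of H\'enon type. It lets one spare coordinate record everything that the activations discard, however deep the network is.
\begin{lemma}\label{lem:inj}
Let $N\ge\max\{n,m\}$, and let $\rho$ be continuous. Consider a $\rho$ network of width at most $N-1$, or of width at most $N$ if $\rho$ is monotone. On $[0,1]^n$, it is a uniform limit of maps $\pr_m\circ G$ with $G:\R^n\to\R^N$ continuous and injective.
\end{lemma}
\begin{proof}
Pad the input and all layers with zeros, so that every affine layer is a self-map of $\R^N$, and add $\varepsilon\cdot\id$ to each affine layer. These maps are invertible for small $\varepsilon>0$. If $\rho$ is monotone, replace it by the injective function $\rho(t)\pm\varepsilon t$. Otherwise the coordinate $y_N$ is unused in the hidden layers. In that case apply the activations one at a time, replacing the $i$-th by the homeomorphism
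\[
(y_i,y_N)\mapsto(\rho(y_i)+y_N,\;\varepsilon y_i).
\]
The composition $G_\varepsilon$ is injective for small $\varepsilon>0$ and jointly continuous in $(\varepsilon,x)$. At $\varepsilon=0$ it is the padded network.
\end{proof}

\subsection{Counterexample}
We now build a target whose self-intersections contain any prescribed closed $(d,c)$-manifold.
\begin{lemma}\label{lem:real}
Let $n<m\le2n$, and let $Z$ be a closed $(d,c)$-manifold. There are smooth maps $g:\tZ\to(0,1)^n$ and $f:\R^n\to\R^m$ such that, for all $z\in\tZ$,
\begin{equation}\label{eq:real}
g(z)\ne g(\bar z),\qquad f(g(z))=f(g(\bar z)),\qquad df_{g(z)}(\R^n)+df_{g(\bar z)}(\R^n)=\R^m .
\end{equation}
\end{lemma}
The difficulty is that $\tZ$ need not embed in $\R^n$. One point of $\R^n$ can then occur in several of the equations $f(g(z))=f(g(\bar z))$, which couples them. For a generic immersion $g$, we show that the coupled equations form finite trees. We solve them locally from the root of each tree outward, and we join the local solutions by immersion theory. The proof is in Appendix~\ref{app:lower}.

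Choose a closed $Z$ with $\ind Z=\gamma(d,c)$, and let $f,g$ be as in Lemma~\ref{lem:real}. We show that $f$ is not a uniform limit of maps $\pr_m\circ G$ with $G:[0,1]^n\to\R^{m+k}$ continuous and injective, where $k=\gamma(d,c)-1$. Put $D_z=df_{g(z)}$. For $v\in\R^m$ with $|v|\le1$, define
\[
x(z,v):=g(z)+\delta\,D_z^\top\big(D_zD_z^\top+D_{\bar z}D_{\bar z}^\top\big)^{-1}v .
\]
The inverse exists by \eqref{eq:real}. Fix $\delta>0$ so small that $x(z,v)$ and $x(\bar z,-v)$ are always distinct points of the cube and, by Taylor's formula,
\[
\big|f(x(z,v))-f(x(\bar z,-v))-\delta v\big|\le\delta/4 .
\]
Suppose that $G$ is injective and $|\pr_m\circ G-f|\le\delta/4$. Then
\[
\phi(z,v):=G(x(z,v))-G(x(\bar z,-v))
\]
is odd and nowhere zero, and $\langle\phi(z,v),(v,0)\rangle>0$ for $|v|=1$. So we can interpolate linearly to $(v,0)$ over $1\le|v|\le2$ without creating a zero. After rescaling, this solves \eqref{eq:index} with $r=m$. Hence $\ind Z\le k$, a contradiction.

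Since $m+k=W(n,m)-1$, Lemma~\ref{lem:inj} now gives the lower bounds in Theorems~\ref{thm:mono} and~\ref{thm:nonmono}. The same target and the same error bound work for all depths and all activations.

\section{Conclusion}\label{sec:concl}
For $n+3\le m\le2n$, the minimum width for uniform approximation is a computable invariant of stable homotopy theory. Among the standard activations, the choice matters only through monotonicity, and it changes the width by one. Two problems remain open here. We have no closed formula for $W$ in general. Our realization argument also needs $m>n$, so it does not settle the case of at most as many outputs as inputs.

\begin{thebibliography}{99}\small
\bibitem[Adams(1962)]{adams} J.~F. Adams. Vector fields on spheres. \emph{Ann. of Math.} 75, 1962.
\bibitem[Akhmetiev and Melikhov(2017)]{am} P.~M. Akhmetiev and S.~A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520.
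\bibitem[Atiyah(1961)]{atiyah} M.~F. Atiyah. Thom complexes. \emph{Proc. London Math. Soc.} 11, 1961.
\bibitem[Brown(1957)]{brown} E.~H. Brown. Finite computability of Postnikov complexes. \emph{Ann. of Math.} 65, 1957.
\bibitem[Brown and Comenetz(1976)]{bc} E.~H. Brown and M.~Comenetz. Pontrjagin duality for generalized homology and cohomology theories. \emph{Amer. J. Math.} 98, 1976.
\bibitem[Brown and Gitler(1973)]{bg} E.~H. Brown and S.~Gitler. A spectrum whose cohomology is a certain cyclic module over the Steenrod algebra. \emph{Topology} 12, 1973.
\bibitem[\v{C}adek et~al.(2014)]{cadek} M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'{\i}nek and U.~Wagner. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. \emph{SIAM J. Comput.} 43, 2014.
\bibitem[Cai(2023)]{cai} Y.~Cai. Achieve the minimum width of neural networks for universal approximation. \emph{ICLR}, 2023.
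\bibitem[Chu and Weinkove(2026)]{chu} B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
\bibitem[Cohen(1985)]{cohen} R.~L. Cohen. The immersion conjecture for differentiable manifolds. \emph{Ann. of Math.} 122, 1985.
\bibitem[Conner and Floyd(1960)]{cf} P.~E. Conner and E.~E. Floyd. Fixed point free involutions and equivariant maps. \emph{Bull. Amer. Math. Soc.} 66, 1960; Part II, \emph{Trans. Amer. Math. Soc.} 105, 1962.
\bibitem[Crabb and James(1998)]{cj} M.~C. Crabb and I.~M. James. \emph{Fibrewise Homotopy Theory}. Springer, 1998.
\bibitem[Cuchiero et~al.(2020)]{clt} C.~Cuchiero, M.~Larsson and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem[Haefliger(1961)]{haefliger} A.~Haefliger. Plongements diff\'erentiables de vari\'et\'es dans vari\'et\'es. \emph{Comment. Math. Helv.} 36, 1961.
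\bibitem[Hanin and Sellke(2017)]{hanin} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem[Hirsch(1959)]{hirsch} M.~W. Hirsch. Immersions of manifolds. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem[Hwang(2025)]{hwang} G.~Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. \emph{NeurIPS}, 2025. arXiv:2308.15873.
\bibitem[Johnson(2019)]{johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019.
\bibitem[Kidger and Lyons(2020)]{kidger} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem[Kim et~al.(2024)]{kim} N.~Kim, C.~Min and S.~Park. Minimum width for universal approximation using ReLU networks on compact domain. \emph{ICLR}, 2024.
\bibitem[Leshno et~al.(1993)]{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
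\bibitem[Lu et~al.(2017)]{lu} Z.~Lu, H.~Pu, F.~Wang, Z.~Hu and L.~Wang. The expressive power of neural networks: A view from the width. \emph{NeurIPS}, 2017.
\bibitem[Palais(1960)]{palais} R.~S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem[Park et~al.(2021)]{park} S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. \emph{ICLR}, 2021. arXiv:2006.08859.
\bibitem[Rourke and Sanderson(2001)]{rs} C.~Rourke and B.~Sanderson. The compression theorem I. \emph{Geom. Topol.} 5, 2001.
\end{thebibliography}

\appendix
\section{Proofs of upper bounds}\label{app:upper}
A map $X\times X\to Y\times Y$ is \emph{isovariant} if it commutes with exchanging the factors and the preimage of the diagonal is the diagonal. We use four published results.
\begin{enumerate}
\item[(A)] Let $X$ be a compact $n$-dimensional polyhedron and $2N\ge3(n+1)$. A piecewise linear (PL) map $F:X\to\R^N$ is a uniform limit of PL embeddings if $F\times F$ is a uniform limit of isovariant maps. This is due to Skopenkov and Melikhov; see \citet[Theorem~2.4]{am}.
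\item[(B)] If $2N\ge3(n+1)$, a PL embedding of a compact smooth $n$-manifold in $\R^N$ is a uniform limit of smooth embeddings (\citealp{haefliger}; see also \citealp[\S1.2]{am}).
\item[(C)] Let a compact $n$-manifold be smoothly embedded in $\R^w\times\R$ with a nowhere-zero normal vector field, where $w>n$. An arbitrarily $C^0$-small isotopy makes its projection to $\R^w$ an immersion \citep[local compression theorem]{rs}.
\item[(D)] Two smooth embeddings of a convex body of dimension $n<w$ in $\R^w$ differ by a diffeomorphism of $\R^w$. Any smoothly embedded closed $w$-ball in $S^w$ is carried onto any other by a diffeomorphism of $S^w$ \citep{palais}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:embed}}
Let $Q$ be a cube containing $B$, extend $f$ to $\R^n$, and put $k=N-m\ge\gamma(d,c)$. We claim that for every continuous $f$, the map $(f,0)\times(f,0):Q\times Q\to\R^N\times\R^N$ is a uniform limit of isovariant maps. The lemma follows by applying (A) and then (B) to a PL approximation of $f$.

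It suffices to prove the claim for a dense set of $f$, so let $f$ be smooth. On $E=\R^n\times\R\times S^{n-1}$, define
\[
s(p,r,u):=\frac12\int_{-1}^1df_{p+tru}(u)\,dt,\qquad\text{so that}\qquad r\,s(p,r,u)=\frac{f(p+ru)-f(p-ru)}2 .
\]
This map is odd in $u$. Adding a linear map $L$ to $f$ adds $Lu$ to $s$. By Sard's theorem we may therefore assume that $0$ is a regular value of $s$.

The set $E_0=\{(p,r,u):r\ge0,\ p\pm ru\in Q\}$ is compact. We first construct an odd nowhere-zero map $\psi:E_0\to\R^N$ close to $(s,0)$. If $s$ has no zero in $E_0$, take $\psi=(s,0)$. Otherwise choose a compact submanifold $\tZ\subset s^{-1}(0)$ of codimension zero that is invariant under $u\mapsto-u$ and contains $s^{-1}(0)\cap E_0$ in its interior. Its quotient $Z\subset\R^{n+1}\times\RP^{n-1}$ has dimension $d$ and normal bundle $m\lambda$. Since $T\RP^{n-1}\oplus\R\cong n\lambda$, we get
\[
TZ\oplus m\lambda\oplus\R\cong\R^{n+1}\oplus n\lambda .
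\]
So $Z$ is a $(d,c)$-manifold. By Fact~\ref{fact:euler}, there is a solution $\phi:\tZ\times\R^m\to\R^{m+k}\setminus\{0\}$ of \eqref{eq:index}.

Choose an equivariant tubular neighborhood $\tZ\times\{|v|\le\delta_0\}\subset E$ in which $s(z,v)=v$. For small $\delta$, it contains $E_0\cap\{|s|\le\delta\}$. Put $\psi=\delta\phi(z,v/\delta)$ on this set and $\psi=(s,0)$ on the rest of $E_0$. Then $\psi$ is continuous, odd, nowhere zero, and within $O(\delta)$ of $(s,0)$.

Finally, write $(x,x')=(p+ru,p-ru)$ with $r\ge0$, and put $\mu=(\frac12(f(x)+f(x')),0)$. The map $(x,x')\mapsto(\mu+r\psi,\mu-r\psi)$ is well defined, continuous and isovariant. It is within $O(\delta)$ of $(f,0)\times(f,0)$. \qed

\subsection{Proof of Lemma~\ref{lem:fold}}
The hypothesis implies $w\ge n+2$. Write $G=(F,h)$ with $F:B\to\R^w$. The normal bundle of $G$ is trivial, so by (C) we may assume that $F$ is an immersion.

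\paragraph{Separating the sheets.}
Identify $B\setminus\{\pm e_1\}$ with $(-1,1)\times B^{n-1}$ by $x\mapsto(x_1,\omega(x))$, where $B^{n-1}$ is the closed unit ball and $\omega(x)=(x_2,\dots,x_n)/\sqrt{1-x_1^2}$. Add to $F$ a small generic polynomial map of degree at most three. Then $F$ remains an immersion and $(F,h)$ remains an embedding. Such perturbations vary the values at any four distinct points independently. By Sard's theorem, none of the following occurs at distinct points.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Configuration & Parameters & Equations\\
\hline
$F(x)=F(x')$ with $x'=\pm e_1$ & $n$ & $w$\\
$F(x)=F(x')=F(x'')$ & $3n$ & $2w$\\
$F(x)=F(x')$ with $\omega(x)=\omega(x')$ & $n+1$ & $w$\\
$F(x)=F(x')$ and $F(y)=F(y')$ with $\omega(x)=\omega(y)$ & $3n+1$ & $2w$\\
\hline
\end{tabular}
\end{center}
Let $D_\pm$ be the set of $x$ for which some $x'\ne x$ has $F(x')=F(x)$ and $\pm(h(x)-h(x'))>0$. The set of double point pairs is compact because $F$ is an immersion, and $h(x)\ne h(x')$ on it. So $D_+$ and $D_-$ are compact. By the table, they avoid $\pm e_1$, and $\omega(D_+)\cap\omega(D_-)=\emptyset$.

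Choose a smooth $\chi$ on $B^{n-1}$ equal to $\pm1$ on $\omega(D_\pm)$. Choose $a\in(0,1)$ with $|x_1|<a$ on $D_\pm$, and a smooth $b\ge0$ with compact support in $(-1,1)$ that equals $1$ on $[-a,a]$. In the coordinates $(x_1,\omega)$, take the time-two flow of $b(x_1)\chi(\omega)\,\partial/\partial x_1$. It is a diffeomorphism $\kappa$ of $B$ that carries $D_\pm$ into $\{\pm x_1\ge a\}$. Thus every double point pair of $H=F\circ\kappa^{-1}$ has one point in $\{x_1\ge a\}$ and the other in $\{x_1\le-a\}$.

\paragraph{Placing the crease.}
The map $H$ embeds the slab $B\cap\{|x_1|\le a/2\}$. By (D), there is a diffeomorphism $\Theta$ of $\R^w$ with $\Theta H(x)=(x_1^2,x,0)$ on the slab. Put $Y=\Theta H(B)$ and $\Delta=\Theta H(B\cap\{x_1=0\})$. The disc $\Delta$ is convex and lies in the hyperplane $\{y_1=0\}$. It has positive distance from the image of $B\cap\{|x_1|\ge a/2\}$. So there is a smooth convex body $\Omega\subset\{y_1\le0\}$ with $\Omega\cap Y=\Delta$ whose boundary contains a neighborhood of $\Delta$ in that hyperplane.

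By (D), a diffeomorphism $\Psi$ of $S^w=\R^w\cup\{\infty\}$ carries $\Omega$ onto $\{y_1\le0\}\cup\{\infty\}$. After a rotation of this hemisphere, $\Psi^{-1}(\infty)\notin Y$. The first coordinate of $\Psi$ is positive on $Y\setminus\Delta$, and near $\Delta$ it is $y_1$ times a positive smooth function. The complement of $Y$ is connected because $w\ge n+2$. We may therefore change $\Psi$ away from $Y$ so that it fixes $\infty$. Now $\Psi$ restricts to a diffeomorphism of $\R^w$, and
\[
\Psi\Theta H(x)=\big(x_1^2\,\beta(x),\,R(x)\big)
\]
for smooth maps $\beta:B\to(0,\infty)$ and $R:B\to\R^{w-1}$.

Put $J(x)=(x_1\sqrt{\beta(x)},R(x))$, so that $\fold\circ J=\Psi\Theta H$. Then $J$ is an immersion because $H$ is. It is injective because the two points of a double point pair of $H$ have opposite signs of $x_1$. By (D), $J(\kappa(x))=\Phi_1(x,0)$ for some diffeomorphism $\Phi_1$. With $\Phi_2=(\Psi\Theta)^{-1}$, we obtain $F(x)=\Phi_2\circ\fold\circ\Phi_1(x,0)$. \qed

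\subsection{Proof of Lemma~\ref{lem:net}}
Let $\mathcal N$ be the set of self-maps of $\R^w$ that are locally uniform limits of networks of the width in question. It contains the affine maps, and it is closed under composition and locally uniform limits. Any neuron can act as the identity, by rescaling $\rho$ around a point where $\rho'\ne0$.

\paragraph{Diffeomorphisms.}
We follow the usual control-theoretic method \citep[see][]{clt}. Let $\mathcal V$ be the set of continuous vector fields $\xi$ such that, on each compact set, some $g_\varepsilon\in\mathcal N$ satisfy $g_\varepsilon=\id+\varepsilon\xi+o(\varepsilon)$ as $\varepsilon\downarrow0$. This is a convex cone that contains the affine fields. It is closed under locally uniform limits and linear changes of coordinates.

By the convergence of Euler's method, the flow of a smooth time-dependent field with values in $\mathcal V$ is approximated by $\mathcal N$ on any compact set where it exists. Every diffeomorphism $\Phi$ is such a flow up to an affine map, provided $\mathcal V$ contains all fields: normalize $\Phi(0)=0$ and $d\Phi_0=\id$, and use the isotopy $\Phi(ty)/t$. So it suffices to show that $\mathcal V$ contains a dense set of fields.

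Suppose that $\rho$ is piecewise linear and the width is $w+1$. Then $\mathcal V$ contains $\rho(\ell(y))\,u$ for every affine function $\ell$ and every $u\in\R^w$. Sums of these fields are dense because $\rho$ is not a polynomial \citep{leshno}.

Suppose that $\rho$ is curved and the width is $w$. At a point $t_0$ with $\rho'(t_0)\rho''(t_0)\ne0$,
\[
\frac{\rho(t_0+\varepsilon y)-\rho(t_0)}{\varepsilon\rho'(t_0)}=y+\varepsilon\frac{\rho''(t_0)}{2\rho'(t_0)}\,y^2+O(\varepsilon^2)
\]
for $\varepsilon$ of either sign. So $\pm y_i^2\partial_i\in\mathcal V$. The smooth fields in $\mathcal V\cap-\mathcal V$ form a Lie algebra, by taking commutators of flows for time $\sqrt\varepsilon$. For $k\ge1$,
\begin{gather*}
[y_1^2\partial_1,\,y_1^k\partial_2]=ky_1^{k+1}\partial_2,\qquad
[y_1^{k-1}\partial_2,\,y_2^2\partial_2]=2y_1^{k-1}y_2\partial_2,\\
[y_2\partial_1,\,y_1^k\partial_2]=ky_1^{k-1}y_2\partial_2-y_1^k\partial_1 .
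\end{gather*}
So this Lie algebra contains every $y_1^k\partial_2$ and $y_1^k\partial_1$. By linear changes of coordinates, it contains $\ell(y)^ku$ for all linear $\ell$ and all $u$. These span the polynomial fields, which are dense.

\paragraph{The fold.}
If $\rho$ is non-monotone, put $\tilde\rho=\rho$. Otherwise put $\tilde\rho(t)=\rho(t)-bt$, with $b$ strictly between two values of $\rho'$; this uses the extra neuron. In both cases $\tilde\rho$ is regular and non-monotone, and $\mathcal N$ contains the map that applies $\tilde\rho$ to the first coordinate.

After an affine change of its values, $\tilde\rho$ has an interval on which it decreases strictly from $1$ to $0$, possibly stays at $0$, and then increases strictly to $1$. So there is an increasing $h$ from $[-1,1]\setminus\{0\}$ into this interval with $\tilde\rho(h(t))=t^2$. Replace $h$ by its linear interpolation on $[-\varepsilon,\varepsilon]$. This changes $\tilde\rho\circ h$ by at most $\varepsilon^2$, and the new $h$ is a uniform limit of restrictions of diffeomorphisms of $\R$. Since $\mathcal N$ contains the diffeomorphisms, it approximates $\fold$ on compact subsets of $\{|y_1|\le1\}$. Rescaling gives $\fold\in\mathcal N$. \qed

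\section{Proof of the realization lemma}\label{app:lower}
We prove Lemma~\ref{lem:real} using the immersion theorem of \citet{hirsch} in its relative form. Let $M$ be a manifold of dimension less than $p$, and let $\mu:TM\to\R^p$ be continuous and linear and injective on each fiber. Suppose that $\mu=dF$ near a closed set, for a smooth map $F$. Then $\mu$ is homotopic through such maps to the differential of an immersion. Near the closed set, the immersion equals $F$ and the homotopy is constant.

\subsection{A generic immersion and its forest}
The bundle $TZ\oplus c\lambda$ is stably trivial of rank $n>d$, so it is trivial. A trivialization gives isomorphisms
\[
\theta_z:T_z\tZ\oplus\R^c\to\R^n\qquad\text{with}\qquad\theta_{\bar z}(\bar v,-a)=\theta_z(v,a),
\]
where $\bar v$ is the image of $v$ under the involution. By Hirsch's theorem, there are an immersion $g:\tZ\to(0,1)^n$ and a smooth normal framing $\nu_z:\R^c\to\R^n$ such that $(dg,\nu)$ is homotopic to $\theta$ through isomorphisms. This persists under $C^1$-small perturbations of $g$.

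Form a multigraph with vertex set $P=g(\tZ)$ and one edge for each point $\{z,\bar z\}$ of $Z$, joining $g(z)$ to $g(\bar z)$. A connected subgraph with $r$ edges and $s$ vertices is given by $r$ distinct points of $Z$ satisfying $(2r-s)n$ scalar equations. These equations involve the values of $g$ at $2r$ distinct points.

Perturb $g$ by a small generic polynomial map of degree at most $2n+1$ in the coordinates of an embedding of $\tZ$. For $r\le n+1$, the $2r$ values then vary independently. By Sard's theorem, for each type of subgraph the solutions form a manifold of dimension
\begin{equation}\label{eq:dim}
rd-(2r-s)n=(s-r)n-rc .
\end{equation}
Since $c\ge1$, this is negative if the subgraph contains a cycle, and also if $r=n+1$. So every component of the graph is a tree with at most $n$ edges. We call these components \emph{trees}. In particular there are no loops, so $g(z)\ne g(\bar z)$.

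\subsection{Collapsing the trees smoothly}
\begin{lemma}\label{lem:collapse}
There is a smooth map $\iota:\R^n\to\R^N$, for some $N$, with these properties.
\begin{enumerate}
\item[(i)] Two points of $P$ have the same image if and only if they lie in the same tree.
\item[(ii)] The map $\iota$ is an immersion near $P$. For a tree $\tau$ with $r$ edges, the space $V_\tau=\sum_{x\in\tau}d\iota_x(\R^n)$ has dimension $n+rc$.
\item[(iii)] Let $K=\iota(P)$, and let $K_r\subset K$ be the image of the trees with exactly $r$ edges. Then $K_{\ge r}=\bigcup_{s\ge r}K_s$ is compact, and $K_r$ is a smooth submanifold of $\R^N$. Its tangent space at $\iota(g(z))$ lies in $d(\iota\circ g)(T_z\tZ)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a tree $\tau$. Order its vertices $x_0,\dots,x_r$ so that each $x_i$ with $i\ge1$ is adjacent to exactly one earlier vertex $x_{p(i)}$. Write $x_i=g(z_i)$ and $x_{p(i)}=g(\bar z_i)$. Then $g^{-1}(\tau)$ consists of the points $z_i$ and $\bar z_i$. Choose disjoint small neighborhoods $O_i$ of the $x_i$ in this order. We require that, for $i\ge1$, the points of $O_i$ have tubular coordinates
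\begin{equation}\label{eq:tub}
x=g(z)+\nu_za,\qquad z\text{ near }z_i,\quad a\in\R^c,\quad g(\bar z)\in O_{p(i)} .
\end{equation}
Define $\psi:\bigcup_iO_i\to\R^n\times(\R^c)^r$ recursively by
\[
\psi(x)=(x-x_0,0,\dots,0)\ \text{ on }O_0,\qquad
\psi(g(z)+\nu_za)=\psi(g(\bar z))+a^{(i)}\ \text{ on }O_i,
\]
where $a^{(i)}$ is $a$ placed in the $i$-th copy of $\R^c$. That copy of $\R^c$ is unused on $O_l$ for $l<i$. By induction, $\psi$ is an injective immersion on each $O_i$, and $\psi(x_i)=0$. Also $\psi(g(z))=\psi(g(\bar z))$ for $z$ near $g^{-1}(\tau)$. The triangular form of $\psi$ has two further consequences.
\begin{itemize}
\item Suppose that $\psi(x)=\psi(x')$ with $x\in O_i$, $x'\in O_l$ and $l<i$. Then $a=0$ in \eqref{eq:tub}, so $x$ is adjacent to a point of $O_{p(i)}$ with the same image. By induction on $i+l$, the points $x$ and $x'$ lie in one tree.
\item At $s+1$ points of distinct sets $O_i$, the images of $d\psi$ together span at least $n+sc$ dimensions.
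\end{itemize}
Let $\chi$ be a smooth function of $|\psi|^2$ that is $1$ near $\tau$ and is supported very close to $\tau$, extended by zero. If $\chi(g(z))\ne0$, then $z$ is close to $g^{-1}(\tau)$ by compactness. Hence $\chi$ and $\chi\psi$ take equal values at $g(z)$ and $g(\bar z)$ for \emph{every} $z$.

By compactness, we can choose finitely many such pairs $(\chi_l,\psi_l)$ so that every tree has a neighborhood on which some $\chi_l$ equals $1$. Put $\iota=(\chi_l,\chi_l\psi_l)_l$. The first consequence gives (i). The vertices of a tree have the same $\psi_l$-value, so they lie in distinct sets $O_i$. The second consequence then gives $\dim V_\tau\ge n+rc$. The reverse inequality holds because adjacent vertices share the $d$-dimensional space $d(\iota\circ g)(T_z\tZ)$. This proves (ii).

A tree whose image is close to $\iota(\tau)$ has at most one vertex in each $O_i$, so it has at most $r$ edges. Thus $K_{\ge r}$ is closed for each $r$. If the nearby tree has exactly $r$ edges, they form a solution near $(z_1,\dots,z_r)$ of the equations that define $\tau$. Conversely, every nearby solution gives such a tree. These solutions form the manifold counted in \eqref{eq:dim}. Its projection to any one factor $\tZ$ is an immersion, because $g$ is an immersion and $\tau$ is connected. Composing with the immersion $\iota\circ g$ gives (iii).
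\end{proof}

\subsection{A formal solution}
For $z\in\tZ$, put $V_z=d\iota_{g(z)}(\R^n)+d\iota_{g(\bar z)}(\R^n)$. This space has dimension at most $2n-d=m$. A \emph{formal solution} is a continuous map $\mathcal A:K\to\mathrm{Hom}(\R^N,\R^m)$ such that $\mathcal A(\iota(g(z)))$ maps $V_z$ onto $\R^m$ for every $z$. The condition is open in the uniform norm. It is preserved by left multiplication with a continuous map $K\to GL_m$. We now show that a formal solution exists.

Define isomorphisms $T_z\tZ\oplus\R^c\oplus\R^c\to\R^n\oplus\R^c=\R^m$ by
\[
\Gamma_z(v,a,b)=(dg(v)+\nu_za,\;b),\qquad \Xi_z(v,a,b)=(\theta_z(v,a-b),\;a+b).
\]
The second satisfies $\Xi_{\bar z}(\bar v,b,a)=\Xi_z(v,a,b)$. They are homotopic: first deform $(dg,\nu)$ to $\theta$, and then use $(\theta_z(v,a-tb),ta+b)$. So there is a homotopy $M_t:\tZ\to GL_m$ from $M_0=I$ to $M_1=\Xi\Gamma^{-1}$. Consider the equation
\begin{equation}\label{eq:cocycle}
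C(g(z))\,M_t(z)^{-1}=C(g(\bar z))\,M_t(\bar z)^{-1}
\end{equation}
for a continuous $C:P\to GL_m$.

Near any tree, \eqref{eq:cocycle} has a solution that is continuous in $t$. In the coordinates \eqref{eq:tub}, take $C=I$ on $O_0$ and $C(g(z)+\nu_za)=C(g(\bar z))M_t(\bar z)^{-1}M_t(z)$ on $O_i$. If $C$ and $C'$ are two local solutions, then $C'C^{-1}$ is constant on trees, so it descends continuously to $K$. The local solutions are therefore the local sections of a principal $GL_m$-bundle over $K\times[0,1]$. This bundle has the section $C=I$ at $t=0$. By homotopy invariance, it has a section $C$ at $t=1$.

Let $A(x)$ be the restriction of $C(x)$ to $\R^n\oplus0$, and let $H$ be the common value of the two sides of \eqref{eq:cocycle} at $t=1$. Then
\[
A(g(z))\big(dg(v)+\nu_za\big)=H\,\Xi_z(v,a,0),\qquad
A(g(\bar z))\big(dg(\bar v)+\nu_{\bar z}b\big)=H\,\Xi_z(v,0,b).
\]
So these two maps agree along $T_z\tZ$, and their images span $\R^m$.

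For a tree $\tau$ with $r$ edges, take the direct sum of one copy of $\R^n$ for each vertex, and identify $dg(v)$ with $dg(\bar v)$ along each edge. The quotient has dimension $n+rc$, so by Lemma~\ref{lem:collapse}(ii) $d\iota$ identifies it with $V_\tau$. Hence there is a linear map $\mathcal A_\tau:\R^N\to\R^m$ with $\mathcal A_\tau\,d\iota_x=A(x)$ for all $x\in\tau$. The same equation holds approximately for all $x\in P$ with $\iota(x)$ near $\iota(\tau)$. A fine partition of unity on $K$ now gives a continuous $\mathcal A$ for which $\mathcal A(\iota(x))\,d\iota_x$ is as close as we wish to $A(x)$, uniformly on $P$. This $\mathcal A$ is a formal solution.

\subsection{From a formal solution to a map}
We prove the following by downward induction on $r$: there are a formal solution $\mathcal A$ and a smooth map $F$ from a neighborhood $U$ of $K_{\ge r}$ in $\R^N$ to $\R^m$ such that $\mathcal A=dF$ on $K\cap U$. For $r>n$, take $U$ empty.

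Assume the statement for $r+1$. Choose an open $U'\supset K_{\ge r+1}$ with closure in $U$. The map $\mathcal A$ is injective on each $V_z$, so by Lemma~\ref{lem:collapse}(iii) it is injective on $TK_r$. Also $\dim K_r\le d<m$. Hirsch's theorem gives an immersion $h:K_r\to\R^m$ and a homotopy $\mu_t$ of fiberwise injections from $\mathcal A|_{TK_r}$ to $dh$. Near $K_r\cap\overline{U'}$, we have $h=F$ and the homotopy is constant.

The group $GL_m$ acts transitively on the injections of a given space into $\R^m$. By homotopy lifting, $\mu_t=L_t\mu_0$ for a homotopy $L_t:K_r\to GL_m$ with $L_0=I$ and with $L_t=I$ on $K_r\cap\overline{U'}$. Extend $L_t$ by $I$ to the closed set $K_{\ge r}\cup(K\cap\overline{U'})$, and then to $K$ by Borsuk's homotopy extension theorem. Replace $\mathcal A$ by $L_1\mathcal A$. This formal solution equals $dF$ on $K\cap U'$ and restricts to $dh$ on $TK_r$.

Using a tubular neighborhood, extend $h$ to a smooth map $F'$ near $K_r$ whose normal derivative is so chosen that $dF'$ is uniformly close to $\mathcal A$ along $K_r$. Let $\chi$ be a smooth cutoff that is supported in $U'$ and equals $1$ near $K_{\ge r+1}$. Put $F''=\chi F+(1-\chi)F'$, which is defined near $K_{\ge r}$. Since $F=F'$ on $K_r\cap U'$, we have $dF''=\chi\,dF+(1-\chi)\,dF'$ along $K_r$. So $dF''$ is close to $\mathcal A$ on the compact set $K_{\ge r}$, and hence on a neighborhood of it in $K$. Interpolating between $\mathcal A$ and $dF''$ on this neighborhood gives a formal solution equal to $dF''$ near $K_{\ge r}$. This completes the induction.

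For $r=1$, we obtain $F$ near $K$ such that $dF$ is a formal solution. After shrinking its domain, extend $F$ smoothly to $\R^N$. Then $f=F\circ\iota$ satisfies \eqref{eq:real}. \qed

\section{Evaluating the minimum width}
We first note that, on every $(d,c)$-manifold,
\begin{equation}\label{eq:torsion}
2^{d+1}e(k\lambda)=0\qquad(k\ge1).
\end{equation}
Indeed, let $t$ be the transfer of $1$ along $\tZ\to Z$ in stable cohomotopy. Then $t\cdot e(k\lambda)=0$, because $\lambda$ is trivial on $\tZ$. Also $2-t$ vanishes on the $0$-skeleton, so $(2-t)^{d+1}=0$. Multiplying this equation by $e(k\lambda)$ gives \eqref{eq:torsion}.

\subsection{Proof of Theorem~\ref{thm:compute}}
\paragraph{The homotopy formula.}
For $j=c+k$, let $a^k:\pi^s_nT_cX\to\pi^s_nT_jX$ be the map in the theorem. The space $T_cX$ is the Thom space of $c\lambda$ over the pair $(X\times_{\Z/2}S^\infty,\RP^\infty)$. By the Pontryagin--Thom construction, each class in $\pi^s_nT_cX$ is represented by a $(d,c)$-manifold $Z$, a stable trivialization of $TZ\oplus c\lambda$, and an equivariant map $\tZ/\partial\tZ\to X$. It is the image of the fundamental class $[Z]\in\pi_n^sT_c(\tZ/\partial\tZ)$. Under Atiyah duality \citep{atiyah}, $a^k[Z]$ corresponds to $e(k\lambda)$. By Fact~\ref{fact:euler}, for $k\ge1$,
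\[
\gamma(d,c)\le k\quad\Longleftrightarrow\quad a^k=0\text{ for every }X .
\]
Both sides are false for $k=0$. Since $W-n=c+\gamma(d,c)$, this proves the formula. By \eqref{eq:torsion}, the image of $a^k$ is killed by $2^{d+1}$ for $k\ge1$.

For the algorithm, we must decide whether $a^k$ always vanishes. The case $k=d$ is Theorem~\ref{thm:values}(b), proved independently below. So let $k\ge1$ and $q:=d-k\ge1$. Call $X$ a \emph{witness} if $a^k\ne0$ for $X$. We show that if a witness exists, then one of computably bounded size exists. Spaces and spectra with involution are considered up to equivariant maps that are nonequivariant equivalences; the functors $T_j$ preserve these.

\paragraph{A universal witness.}
We use Pontryagin duality in the manner of \citet{bg}. Let $I$ be the spectrum with $[Y,I]=\mathrm{Hom}(\pi_0Y,\Z/2^\infty)$ \citep{bc}. Let $E$ be the connective cover of the function spectrum $F(S^{j\sigma},\Sigma^nI)$, and put $U=\Omega^\infty E$. Then
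\[
\pi_iU=\mathrm{Hom}(\pi^s_{q-i},\Z/2^\infty).
\]
By adjunction, a homomorphism $\pi^s_nT_jX\to\Z/2^\infty$ corresponds to an equivariant map $X\wedge S^\infty_+\to U$, and it factors through the induced map to $\pi^s_nT_jU$. Such homomorphisms detect all nonzero elements of $2$-power order. So if any witness exists, $U$ is a witness.

\paragraph{Making its homotopy groups finite.}
The only infinite homotopy group of $U$ is $\pi_qU=\Z[\frac12]/\Z$, on which the involution acts by a sign. Let $E'$ be the Postnikov truncation of $E$ below degree $q$. Let $2^{N_0}$ be the product of the orders of its homotopy groups; this number is computable. It kills the identity of $E'$, so the last Postnikov invariant of $E$ lifts to coefficients $2^{-N_0}\Z/\Z$. Pushing this lift forward gives infinite loop spaces with involution
\[
U_{N_0}\to U_{N_0+1}\to\cdots\to U_\infty=U\to V .
\]
They all have the same homotopy groups below degree $q$, and $\pi_qU_N=2^{-N}\Z/\Z$. The space $V$ is defined by applying the Bockstein to the Postnikov invariant, so $\pi_qV=0$ and $\pi_{q+1}V=\Z$. The fiber of $U_N\to V$ is $K(2^{-N}\Z,q)$, where $2^{-\infty}\Z$ means $\Z[\frac12]$.

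We need an effective bound on torsion. Suppose that a space with involution has at most $b$ components and homotopy groups of order at most $b$. Model its homotopy orbit space by a minimal Kan fibration over the nerve of $\Z/2$. In a minimal fiber, at most $b$ simplices share a boundary. So the number of simplices in each dimension has a computable bound.

Apply this to $\Omega^\infty E'$. The homotopy orbit space of $V$ fibers over that of $\Omega^\infty E'$, with fiber $K(\Z,q+1)$. The homology groups of this fiber are computable and have rank at most one. So in total degrees at most $d+1$, the $E^2$-terms of the Serre spectral sequence, with coefficients twisted by $c\lambda$, range over a computable finite list of groups. They are finite outside the column of base degree zero. This bounds the order of the torsion in $H_n(T_cV;\Z)$. The kernel of the Hurewicz map on $\pi_n^sT_cV$ is killed by $\prod_{i=1}^d|\pi^s_i|$. We thus obtain a computable $e\ge1$ such that $2^e$ kills the $2$-primary torsion of $\pi^s_nT_cV$.

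Let $C_N$ be the cofiber of $T_cU_N\to T_cV$, regarded as a spectrum. Multiplication by $2$ induces zero on the reduced mod $2$ homology of $K(\Z,q)$, because the fundamental class generates the cohomology under products and Steenrod operations. So $C_N\to C_{N+1}$ is zero on the $E^2$-term of the relative Serre spectral sequence over the homotopy orbit space of $V$. It follows that $C_N\to C_{N+d+2}$ is zero on mod $2$ homology in degrees at most $n+1$. Likewise $C_\infty$ has no mod $2$ homology, so its homotopy groups are $2$-divisible.

Let $2^\ell$ be the product of the orders of the homotopy groups of the mod $2^e$ Moore spectrum in degrees at most $d+1$. Its truncation in these degrees is an iterated extension of $\ell$ suspensions of $H\mathbb F_2$. Since $C_N$ is $(c-1)$-connected, this truncation determines $\pi_{n+1}(C_N;\Z/2^e)$. Put $N=N_0+(d+2)\ell$. By induction along the extension, $C_{N_0}\to C_N$ is zero on $\pi_{n+1}(-;\Z/2^e)$. It therefore kills every element of $\pi_nC_{N_0}$ whose order divides $2^e$.

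Now let $\alpha\in\pi^s_nT_cU$ satisfy $a^k\alpha\ne0$. The rational homology of $T_cU$ is concentrated in degree $c<n$, so $\alpha$ has finite order. After multiplying by an odd integer, its order is a power of $2$. Its image in $\pi^s_nT_cV$ is then killed by $2^e$, so it maps to zero in $\pi_nC_N$. Hence this image lifts to some $\alpha'\in\pi^s_nT_cU_N$. In $\pi^s_nT_cU$, the classes $\alpha$ and $\alpha'$ differ by an element from the $2$-divisible group $\pi_{n+1}C_\infty$, which $a^k$ kills. So $a^k\alpha'\ne0$, and $U_N$ is a witness.

\paragraph{The algorithm.}
The homotopy groups of $U_N$ have computably bounded order. Take its minimal fibration as above, pass to the double cover, and collapse the base point section. This gives an equivalent pointed simplicial set with involution. Its $(d+1)$-skeleton has computably bounded size, and it is still a witness because $\pi^s_nT_cX$ and $\pi^s_nT_jX$ depend only on that skeleton.

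The algorithm lists all pointed simplicial sets with involution up to this size and computes $a^k$ for each. To do so, it replaces $S^\infty$ by $S^{d+1}$ and suspends into the stable range. The homotopy groups of finite simply connected simplicial sets, and the maps induced on them, are computable \citep{brown,cadek}. We have $\gamma(d,c)\le k$ exactly when the search finds no witness. \qed

\subsection{Proof of Theorem~\ref{thm:values}}\label{app:values}
(a) The upper bound is $\gamma(d,c)\le d+1$. Put $k=\lfloor d/2\rfloor$. Since $d-k\ge k$, the stable class of $-T\RP^k-c\lambda$ is represented by a bundle of rank $d-k$ on $\RP^k$. Its disc bundle is a $(d,c)$-manifold with $w_1(\lambda)^k\ne0$. So $W\ge m+k+1=n+\lfloor m/2\rfloor+1$.

(b) The case $d=0$ is immediate. Let $d\ge1$. It suffices to consider closed connected $Z$. The class $e(d\lambda)$ lies in a top-degree group, which equals twisted integral cohomology and so is $\Z$ or $\Z/2$. By \eqref{eq:torsion}, $e(d\lambda)\ne0$ if and only if $w_1(\lambda)^d\ne0$.

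The Thom space of $c\lambda$ over $\RP^d$ is $\RP^n/\RP^{c-1}$. By the Pontryagin--Thom construction, a closed $Z$ with $w_1(\lambda)^d\neq0$ exists exactly when some stable map $S^n\to\RP^n/\RP^{c-1}$ has odd degree on the top cell. This forces $n$ to be odd. The covering $S^n\to\RP^n$ then has degree $2$ on that cell, so the degree can be made $1$. Such a stable map exists exactly when $d\le v(n)$. This is the stable form of the vector field theorem \citep{atiyah,adams}.

(c) Part (b) gives $W\le2n$. If $d\le2$, part (a) gives $W\ge2n$. If $d-1\le v(n-1)$, part (b) provides a $(d-1,c)$-manifold of index $d$. Its product with an interval is a $(d,c)$-manifold of index $d$, so $W\ge m+d=2n$.

(d) The bundle $2^d\lambda$ is stably trivial on $\RP^d$ \citep{adams}, and hence on every $d$-dimensional complex. So $\gamma(d,c)$ depends only on $d$ and on $c=n-d$ modulo $2^d$. \qed

\paragraph{The cases $m=n+1$ and $m=n+2$.}
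Suppose that $k=\lceil n/2\rceil+1$ has at least three ones in binary. Then $\RP^k$ immerses in $\R^{2k-3}\subset\R^n$ \citep{cohen}. Restrict its normal disc bundle in $\R^n$ to $\RP^{k-c}$. The total space is a $(d,c)$-manifold with $w_1(\lambda)^{k-c}\ne0$. So $W\ge n+k+1$, and \eqref{eq:range} holds.

\end{document}
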